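# A SHORT CONVERGENCE PROOF FOR AN INERTIAL FORWARD-BACKWARD METHOD FOR MONOTONE INCLUSION AND SPLIT EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogwo, Alakoya and Mewomo proved that a self-adaptive inertial forward-backward method converges strongly to the minimum-norm common solution of a variational inclusion and a split equilibrium problem in real Hilbert spaces. The inclusion involves a monotone Lipschitz operator and a maximal monotone operator, the bifunctions satisfy the standard monotonicity and continuity conditions, and a common solution is assumed to exist. We give a short, self-contained proof of their theorem under a subset of their hypotheses on the data and control parameters. Strong convergence is read off from a single inequality, with no preliminary boundedness argument, no auxiliary lemma on real sequences, and no use of the metric projection.

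**Keywords.** Forward-backward splitting; Inertial method; Minimum-norm solution; Monotone inclusion; Split equilibrium problem.

## 1. Introduction

Let $\mathscr H_1$ and $\mathscr H_2$ be real Hilbert spaces. Given a monotone Lipschitz operator $B:\mathscr H_1\to\mathscr H_1$ and a maximal monotone operator $D:\mathscr H_1\to2^{\mathscr H_1}$, the Variational Inclusion Problem (VIP) asks for a point $x$ with

$$0\in(B+D)x. \tag{1.1}$$

In 2000, Tseng [1] treated this problem by adding a correction to the forward-backward step:

$$u_n=(I+s_nD)^{-1}(x_n-s_nBx_n),\qquad x_{n+1}=u_n-s_n(Bu_n-Bx_n).$$

In 2018, Gibali and Thong [2] gave strongly convergent variants whose step sizes are computed without the Lipschitz constant.

For a bifunction $F$ on a closed convex set $\mathscr C$, the Equilibrium Problem of Blum and Oettli [3] has the solution set $EP(F)=\{x\in\mathscr C:F(x,y)\ge0\ \forall y\in\mathscr C\}$. Let $F_1$ and $F_2$ be bifunctions on $\mathscr C\subset\mathscr H_1$ and $\mathscr Q\subset\mathscr H_2$, and let $A:\mathscr H_1\to\mathscr H_2$ be bounded and linear. The Split Equilibrium Problem (SEP), studied by Kazmi and Rizvi [4], asks for a point of

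$$\Omega=\{x\in EP(F_1):Ax\in EP(F_2)\}. \tag{1.2}$$

In 2022, Ogwo, Alakoya and Mewomo [5] proposed Algorithm 3.1 below for solving both problems at once. Their Theorem 4.1 states that, under suitable control conditions, the iterates converge strongly to the point of least norm in $\Gamma=(B+D)^{-1}(0)\cap\Omega$, provided that this set is nonempty. Their proof first bounds the iterates and derives two separate recursions for the distance to the solution. It then identifies weak limits by three different arguments and concludes with a sequence lemma of Saejung and Yotkaew [6].

General theorems on Halpern iterations suggest another route, once the inertial term has been dealt with. In 2012, Aoyama, Kimura and Kohsaka [7] proved such a theorem from the lemmas of Xu [8] and Maingé [9]. The shortest argument of this kind that we know is that of Khatibzadeh and Mohebbi [10, Theorem 2.3]. It proves boundedness, projects onto the convex solution set, and again invokes the lemma of [6].

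We prove the theorem of [5] directly, under Assumption 3.1 below. The proof has the following features:

- one inequality, (4.7), takes the place of the boundedness lemma, both recursions and the sequence lemma;
- the inclusion and the two equilibrium problems are handled together by one elementary lemma on monotone operators;
- neither the convexity of $\Gamma$ nor the maximality theorem for $B+D$ is used, and beyond basic Hilbert space theory we quote only the facts on resolvents that make the algorithm well defined;
- several hypotheses of [5] are not needed, including the upper semicontinuity of $F_2$ in its first argument.

Several ingredients are borrowed. Comparing the norm of the iterate with the least norm, and using weak lower semicontinuity, is the device of [10]. It appears in continuous time in the work of Cominetti, Peypouquet and Sorin [11]. Attending only to indices at which the distance fails to decrease is the idea behind [6, 9], and a related threshold argument occurs in [12, Lemma 3.1]. The estimates for the individual steps are standard and are credited where they appear. Our contribution is the arrangement in (4.7) and (4.8), in which one inequality supplies boundedness, vanishing residuals and the final contradiction, precisely at the indices where they are needed.

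Section 2 collects the tools, and Section 3 states the method. Section 4 contains the proof. Two special cases are recorded in Section 5, and Section 6 concludes.

## 2. Preliminaries

Let $\mathscr H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. If $\omega_i\ge0$, $\sum_i\omega_i=1$ and $\bar p=\sum_i\omega_ip_i$, then expanding $p_i-q=(p_i-\bar p)+(\bar p-q)$ gives

$$\|\bar p-q\|^2+\sum_i\omega_i\|p_i-\bar p\|^2=\sum_i\omega_i\|p_i-q\|^2. \tag{2.1}$$

An operator $M:\mathscr H\to2^{\mathscr H}$ is *monotone* if $\langle m-m',x-x'\rangle\ge0$ whenever $m\in Mx$ and $m'\in Mx'$. It is *maximal monotone* if it has no proper monotone extension. For maximal monotone $D$ and $s>0$, the resolvent $J_s^D=(I+sD)^{-1}$ is a single-valued nonexpansive mapping defined on all of $\mathscr H$ (Minty [13]).

**Assumption 2.1.** The set $\mathscr C\subset\mathscr H$ is nonempty, closed and convex, and $F:\mathscr C\times\mathscr C\to\mathbb R$ satisfies, for all $x,y,z\in\mathscr C$:

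1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
4. $F(x,\cdot)$ is convex and lower semicontinuous.

Under this assumption, for every $r>0$ and $x\in\mathscr H$ there is exactly one point $z=T_r^Fx\in\mathscr C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in\mathscr C$; see [3, 14].

As in [15], we associate with $F$ the operator

$$M_Fx=\{m\in\mathscr H:F(x,y)\ge\langle m,y-x\rangle\ \ \forall y\in\mathscr C\}\quad(x\in\mathscr C),$$

with $M_Fx=\emptyset$ for $x\notin\mathscr C$. It is monotone, since $m\in M_Fx$ and $m'\in M_Fx'$ imply $\langle m-m',x'-x\rangle\le F(x,x')+F(x',x)\le0$. The definitions give

$$M_F^{-1}(0)=EP(F),\qquad x-T_r^Fx\in rM_F(T_r^Fx). \tag{2.2}$$

Both parts of the next lemma are classical. Part (i) is the basic estimate of [1, 16], and part (ii) is Minty's argument.

**Lemma 2.1.** *Let $M:\mathscr H\to2^{\mathscr H}$ be monotone.*

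(i) *If $0\in Mq$, $s>0$ and $x-x'\in sMu$, then*

$$\|x'-q\|^2\le\|x-q\|^2-\|x-u\|^2+\|x'-u\|^2.$$

(ii) *Suppose that $I+\rho M$ is onto for some $\rho>0$. If $m_n\in Mp_n$, $p_n\rightharpoonup p$ and $m_n\to0$, then $0\in Mp$.*

*Proof.* (i) The right side minus the left side equals $2\langle x-x',u-q\rangle$, which is nonnegative by monotonicity.

(ii) Write $p=u+\rho m$ with $m\in Mu$. Then $0\le\langle m_n-m,p_n-u\rangle\to-\rho\|m\|^2$. Hence $m=0$ and $p=u$. □

## 3. Main Results

We now state the hypotheses and the method, and record three immediate consequences of the definitions.

**Assumption 3.1.**

(a) $\mathscr C\subset\mathscr H_1$ and $\mathscr Q\subset\mathscr H_2$ are nonempty, closed and convex.

(b) $F_1$ and $F_2$ satisfy Assumption 2.1 on $\mathscr C$ and $\mathscr Q$, respectively.

(c) $A:\mathscr H_1\to\mathscr H_2$ is bounded and linear, $B:\mathscr H_1\to\mathscr H_1$ is monotone and $L$-Lipschitz with $L>0$, $D:\mathscr H_1\to2^{\mathscr H_1}$ is maximal monotone, and $\Gamma=(B+D)^{-1}(0)\cap\Omega\ne\emptyset$.

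(d) $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\beta_n+\gamma_n\le1$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. There are constants $a,b,c,d$ with $\beta_n\ge a>0$, $\alpha_n\le b<1$ and $0<c\le\tau_n\le d<4$.

(e) $\varepsilon_n>0$, $\varepsilon_n/\gamma_n\to0$, $r_n>0$ and $\liminf_n r_n>0$.

In [5] it is assumed in addition that $F_2$ is upper semicontinuous in its first argument, that $\alpha_n\ge a$ and $\beta_n\le b$, and that $\inf_n(1-\beta_n-\gamma_n)\beta_n>0$. Theorem 4.1 below therefore contains [5, Theorem 4.1].

**Algorithm 3.1** ([5]). Fix $x_0,x_1\in\mathscr H_1$, $s_1>0$, $\mu\in(0,1)$ and $\theta\ge3$. For $n\ge1$, proceed as follows.

**Step 1.** Choose $\theta_n\in[0,\frac{n-1}{n+\theta-1}]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** Put

$$e_n=(I-T_{r_n}^{F_2})Aw_n,\qquad h_n=(I-T_{r_n}^{F_1})w_n,\qquad\Delta_n=\|A^*e_n\|^2+\|h_n\|^2.$$

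Let $\lambda_n=\tau_n\|e_n\|^2/(2\Delta_n)$ if $\Delta_n\ne0$, and $\lambda_n=0$ otherwise. Put

$$t_n=w_n-\lambda_nA^*e_n,\qquad z_n=T_{r_n}^{F_1}t_n,\qquad y_n=\alpha_nw_n+(1-\alpha_n)z_n.$$

**Step 4.** Put $u_n=J_{s_n}^D(y_n-s_nBy_n)$ and $v_n=u_n-s_n(Bu_n-By_n)$.

**Step 5.** Put $x_{n+1}=(1-\beta_n-\gamma_n)w_n+\beta_nv_n$ and

$$s_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|y_n-u_n\|}{\|By_n-Bu_n\|},\,s_n\right\},&By_n\ne Bu_n,\\[2mm] s_n,&\text{otherwise.}\end{cases}$$

The quantities $g(w_n)$, $G(w_n)$ and $H(w_n)$ of [5], taken with resolvent parameter $r_n$, are $\frac12\|e_n\|^2$, $A^*e_n$ and $h_n$.

**Remark 3.1.** The only property of the inertial step that we use is $\|w_n-x_n\|\le\varepsilon_n$. Note that $\varepsilon_n\to0$.

**Remark 3.2.** The quotient in Step 5 is at least $\mu/L$. Thus $\{s_n\}$ is nonincreasing and bounded below by $\min\{s_1,\mu/L\}>0$, and so $s_n/s_{n+1}\to1$. Moreover, $s_{n+1}\|Bu_n-By_n\|\le\mu\|u_n-y_n\|$. Fixing $\nu\in(\mu,1)$, we obtain $n_0$ such that

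$$\|v_n-u_n\|=s_n\|Bu_n-By_n\|\le\nu\|y_n-u_n\|\qquad(n\ge n_0). \tag{3.1}$$

**Remark 3.3.** Put $M_0=B+D$, $M_1=M_{F_1}$ and $M_2=M_{F_2}$. These operators are monotone, and

$$\Gamma=\{p:0\in M_0p,\ 0\in M_1p,\ 0\in M_2(Ap)\}.$$

Step 4 and (2.2) give

$$\frac{y_n-v_n}{s_n}\in M_0u_n,\qquad\frac{t_n-z_n}{r_n}\in M_1z_n,\qquad\frac{e_n}{r_n}\in M_2(Aw_n-e_n). \tag{3.2}$$

Lemma 2.1(ii) applies to all three operators. For $M_1$ and $M_2$, this follows from (2.2). For $M_0$, take $0<\rho<1/L$ and $x\in\mathscr H_1$. The contraction $u\mapsto J_\rho^D(x-\rho Bu)$ has a fixed point $u$, and then $x\in u+\rho M_0u$.

## 4. Convergence Analysis

Throughout this section, Assumption 3.1 holds and all sequences are those of Algorithm 3.1. Define the residual

$$R_n=\lambda_n\|e_n\|^2+\|t_n-z_n\|^2+\|y_n-u_n\|^2.$$

The treatment of $\lambda_n$ in the first lemma follows López, Martín-Márquez, Wang and Xu [17].

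**Lemma 4.1.** *There is $\kappa>0$ such that, for all $q\in\Gamma$ and $n\ge n_0$,*

$$\|v_n-q\|^2\le\|w_n-q\|^2-\kappa R_n. \tag{4.1}$$

*Proof.* By (3.2) and the monotonicity of $M_2$, we have $\langle e_n,Aw_n-e_n-Aq\rangle\ge0$, that is,

$$\|e_n\|^2\le\langle A^*e_n,w_n-q\rangle. \tag{4.2}$$

In particular, $\Delta_n=0$ forces $e_n=0$. Hence, for every $n$,

$$2\lambda_n\Delta_n=\tau_n\|e_n\|^2,\qquad\|t_n-w_n\|^2\le\lambda_n^2\Delta_n\le\tfrac d2\lambda_n\|e_n\|^2. \tag{4.3}$$

We now follow the iteration from $w_n$ to $v_n$:

$$\begin{aligned}
\|t_n-q\|^2&\le\|w_n-q\|^2-(2-\tfrac d2)\lambda_n\|e_n\|^2,\\
\|z_n-q\|^2&\le\|t_n-q\|^2-\|t_n-z_n\|^2,\\
\|y_n-q\|^2&\le\alpha_n\|w_n-q\|^2+(1-\alpha_n)\|z_n-q\|^2,\\
\|v_n-q\|^2&\le\|y_n-q\|^2-(1-\nu^2)\|y_n-u_n\|^2.
\end{aligned}$$

The first line follows by expanding the square and using (4.2) and (4.3). The third is convexity. The second and fourth are Lemma 2.1(i) for the inclusions (3.2), with (3.1) used in the fourth. Together they give (4.1) with $\kappa=\min\{(1-b)(2-\frac d2),\,1-b,\,1-\nu^2\}$. □

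**Lemma 4.2.** *Suppose that $w_n\rightharpoonup p$ and $R_n\to0$ along an infinite set $S$ of indices. Then $v_n-w_n\to0$ along $S$, and $p\in\Gamma$.*

*Proof.* All limits are taken along $S$. Fix $q\in\Gamma$. By (2.2) and Lemma 2.1(i) with $x'=u$, we have $\|h_n\|\le\|w_n-q\|$ and $\|e_n\|\le\|Aw_n-Aq\|$. Thus $\Delta_n$ is bounded on $S$, and (4.3) gives

$$c\|e_n\|^4\le2\Delta_nR_n\to0,\qquad\|t_n-w_n\|^2\le2R_n\to0.$$

The definition of $R_n$ gives $z_n-t_n\to0$ and $u_n-y_n\to0$. Therefore $y_n-w_n=(1-\alpha_n)(z_n-w_n)\to0$, and $v_n-u_n\to0$ by (3.1). So $t_n,z_n,y_n,u_n,v_n$ all differ from $w_n$ by null sequences.

In particular, $u_n\rightharpoonup p$, $z_n\rightharpoonup p$ and $Aw_n-e_n\rightharpoonup Ap$. The three quotients in (3.2) tend to $0$, because $s_n$ and $r_n$ are bounded away from zero. Lemma 2.1(ii) now yields $p\in\Gamma$. □

**Theorem 4.1.** *Under Assumption 3.1, the sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique point $q\in\Gamma$ with $\|q\|=\min\{\|z\|:z\in\Gamma\}$.*

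*Proof.* By Lemma 2.1(ii) with $m_n=0$, the set $\Gamma$ is weakly sequentially closed, so it has a point of least norm. Let $q$ be any such point, and put $\Phi_n=\|x_n-q\|^2$. We show that $\Phi_n\to0$, which also proves uniqueness.

The point $x_{n+1}$ is the average of $w_n$, $v_n$ and $0$ with weights $1-\beta_n-\gamma_n$, $\beta_n$ and $\gamma_n$. Apply (2.1), keeping from the sum on its left only the term belonging to the point $0$:

$$\Phi_{n+1}+\gamma_n\|x_{n+1}\|^2\le(1-\beta_n-\gamma_n)\|w_n-q\|^2+\beta_n\|v_n-q\|^2+\gamma_n\|q\|^2. \tag{4.4}$$

By Lemma 4.1, for $n\ge n_0$,

$$\Phi_{n+1}+\gamma_n\|x_{n+1}\|^2\le(1-\gamma_n)\|w_n-q\|^2-a\kappa R_n+\gamma_n\|q\|^2. \tag{4.5}$$

Since $\|w_n-q\|\le\sqrt{\Phi_n}+\varepsilon_n$ and $2\varepsilon_n\sqrt{\Phi_n}\le\frac12\gamma_n\Phi_n+2\varepsilon_n^2/\gamma_n$, we also have

$$(1-\gamma_n)\|w_n-q\|^2\le\Big(1-\frac{\gamma_n}2\Big)\Phi_n+\frac{3\varepsilon_n^2}{\gamma_n}. \tag{4.6}$$

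Substituting (4.6) into (4.5) and dividing by $\gamma_n$, we obtain, for $n\ge n_0$,

$$\frac{\Phi_{n+1}-\Phi_n}{\gamma_n}+\frac{\Phi_n}2+\frac{a\kappa R_n}{\gamma_n}+\|x_{n+1}\|^2\le\|q\|^2+3\Big(\frac{\varepsilon_n}{\gamma_n}\Big)^2. \tag{4.7}$$

Fix $\eta>0$. We claim that

$$\Phi_{n+1}\le\max\{3\eta,\ \Phi_n-\eta\gamma_n\}\quad\text{for all large }n. \tag{4.8}$$

Suppose that this inequality fails on an infinite set $S$ of indices $n\ge n_0$, and take all limits along $S$. On $S$, the first term of (4.7) exceeds $-\eta$. The other terms on the left are nonnegative, and the right side is bounded. Hence $\Phi_n$ and $R_n/\gamma_n$ are bounded on $S$, and so $R_n\to0$.

After shrinking $S$, we may assume that $x_n\rightharpoonup p$, and then $w_n\rightharpoonup p$. Lemma 4.2 shows that $p\in\Gamma$ and

$$x_{n+1}-x_n=(w_n-x_n)+\beta_n(v_n-w_n)-\gamma_nw_n\to0.$$

Consequently,

$$\liminf\Phi_n=\liminf\Phi_{n+1}\ge3\eta,\qquad\liminf\|x_{n+1}\|\ge\|p\|\ge\|q\|.$$

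Taking lower limits in (4.7) gives $-\eta+\frac32\eta+\|q\|^2\le\|q\|^2$, a contradiction. This proves (4.8).

If the inequality in (4.8) holds from the index $N$ on, induction gives

$$\Phi_{n+1}\le\max\Big\{3\eta,\ \Phi_N-\eta\sum_{k=N}^n\gamma_k\Big\}\qquad(n\ge N).$$

Since $\sum_k\gamma_k=\infty$, we have $\Phi_n\le3\eta$ for all large $n$. As $\eta>0$ was arbitrary, $x_n\to q$. □

## 5. Applications

The two special cases considered in [5] follow at once.

**5.1. Variational inclusion and split variational inequality problems.** Let $K_1:\mathscr C\to\mathscr H_1$ and $K_2:\mathscr Q\to\mathscr H_2$ be monotone and continuous along line segments. The bifunctions $F_i(x,y)=\langle K_ix,y-x\rangle$ satisfy Assumption 2.1, and $EP(F_i)$ is the solution set of the variational inequality for $K_i$. If the other parts of Assumption 3.1 hold, then Algorithm 3.1 converges strongly to the minimum-norm common solution of (1.1) and the split variational inequality for $K_1$, $K_2$ and $A$.

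**5.2. Convex minimization and split equilibrium problems.** Let $f:\mathscr H_1\to\mathbb R$ be convex and differentiable with Lipschitz gradient, and let $\varphi:\mathscr H_1\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Then $B=\nabla f$ is monotone, $D=\partial\varphi$ is maximal monotone, and $(B+D)^{-1}(0)=\operatorname{argmin}(f+\varphi)$; see [18]. If $\Omega\cap\operatorname{argmin}(f+\varphi)$ is nonempty and the other parts of Assumption 3.1 hold, then Algorithm 3.1 converges strongly to the point of least norm in this set.

## 6. Conclusion

We have reproved the strong convergence theorem of [5] under Assumption 3.1, which omits several of the original hypotheses. The structure of the VIP and the SEP enters only through the inclusions (3.2) and Lemma 2.1. Strong convergence then follows from (4.7), without knowing beforehand that the iterates are bounded. The algorithm is unchanged, and we refer to [5] for numerical experiments.
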